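\documentclass[twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}

\begin{document}

\title{Counting the functions learnable with a margin on arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover's capacity $\alpha_{\mathrm c}=2$ holds for all patterns in general position, but only at zero margin. Gardner's capacity allows a margin $\kappa$, but describes a particular random ensemble. We prove a capacity bound with margin that holds for every data set. For any $p=\alpha n$ vectors in the unit ball of $\R^n$, the fraction of dichotomies realizable with margin $\kappa/\sqrt n$ is exponentially small once $\alpha>2/(1+\kappa/\sqrt\pi)$. For small $\kappa$, the loss of capacity is optimal within a factor of two. This factor disappears when the patterns carry Gaussian noise of relative variance $t\gg\kappa$. To first order in $\kappa$, Gardner's capacity is then the largest possible for independent samples from any law. If also $t\ll1$, the best deterministic design improves the margin by exactly $\sqrt2$, to leading order. The bound for noisy patterns extends to small, randomly oriented multiplets. Finally, when robustness is measured by a relative perturbation $s<1/\sqrt2$ of the data matrix in operator norm, we obtain the whole optimal curve without noise: $\alpha=2/(1+2s\sqrt{1-s^2})$.
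\end{abstract}

\maketitle

\section{Introduction}

Two results underlie the theory of linear classifiers. Cover's theorem \cite{cover} counts the dichotomies of $p$ points in $n$ dimensions, and locates the capacity at the load $\alpha=p/n=2$. It needs no statistical model of the data. Gardner's formula \cite{gardner}, proved in Refs.~\cite{st,stojnic}, gives the capacity when each pattern must be classified with a margin $\kappa>0$:
\begin{equation}\label{eq:gardner}
\alpha_{\mathrm G}(\kappa)=\frac{1}{\E\,(z+\kappa)_+^2},\qquad z\sim N(0,1).
\end{equation}
It describes independent isotropic patterns.

A margin amounts to replacing each point by a ball, and is thus the simplest example of structured data. Chung, Lee and Sompolinsky extended Eq.~(\ref{eq:gardner}) to general perceptual manifolds \cite{cls}. Rotondo, Cosentino Lagomarsino and Gherardi extended Cover's recursion to multiplets of points \cite{rcg}, and pointed out that combinatorial arguments had not reached the capacity with margin; see also Ref.~\cite{rpg}. These theories average over uniformly random positions of the objects. Other calculations treat specified ensembles of correlated patterns \cite{monasson,sk}, and Cover's counting has recently been extended to low-dimensional data \cite{hb}.

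What remains of Cover's theorem, with its independence from any model, once a margin is required? The question matters because the input to a linear readout is usually a representation produced by a kernel, a deep network or a brain, and need not resemble a random ensemble. The two general bounds that we know of are Cover's $\alpha\le2$ and the margin bound $\alpha\le1/\kappa^2$ \cite{vapnik}. For $\kappa\le1/\sqrt2$ they leave open the possibility that a well-designed representation obtains its margin at no cost in capacity.

Here we show that this is impossible, and we quantify the cost.
(i) Every set of patterns in the unit ball loses an amount of capacity at least linear in $\kappa$, for small $\kappa$. We determine the smallest coefficient within a factor of two.
(ii) For patterns with noise of relative variance $t\gg\kappa$, we determine the coefficient exactly among independent samples, where it is Gardner's. For $\kappa\ll t\ll1$ we also determine it among all designs. The upper bound extends to small multiplets with arbitrary noisy centers.
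(iii) For stability under perturbations of the whole data matrix, we prove a counting inequality valid at every finite size, and the capacity it gives is exactly optimal.
As in Cover's formula, dichotomies are counted through subsets of the patterns.

\section{Number of dichotomies with a margin}

Let $\xi_1,\ldots,\xi_p\in\R^n$ be the rows of a matrix $X$. A dichotomy is a vector $\sigma\in\{-1,1\}^p$. It is \emph{admissible} at margin $\kappa>0$ if there is a unit vector $w$ such that
\begin{equation}\label{eq:margin}
\sigma_i\,\xi_i\cdot w\ge\kappa/\sqrt n,\qquad i=1,\ldots,p.
\end{equation}
For patterns of unit length this is the normalization of Eq.~(\ref{eq:gardner}). Let $c_{n,p}$ be the fraction of the $2^p$ dichotomies that are admissible, averaged over any randomness in the data.

We consider two classes of data. \emph{Arbitrary data} are any deterministic vectors in the unit ball. \emph{Independent data} are independent samples from any one law on the unit ball, which may depend on $n$. To treat both at once, we set
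\begin{equation}
\chi=\begin{cases}2&\text{(arbitrary)},\\1&\text{(independent)},\end{cases}
\qquad a=\sqrt{\frac{2}{\pi\chi}}.
\end{equation}
The \emph{optimal capacity} $\aopt$ of a class is the supremum of the loads $\alpha$ for which some sequence of its members has $c_{n,\lceil\alpha n\rceil}\to1$. A load $\alpha$ is \emph{forbidden} if there are $b>0$ and $n_0$ such that
\begin{equation}
c_{n,p}\le e^{-bn}\quad\text{for all }n\ge n_0,\ p\ge\alpha n,
\end{equation}
for every member of the class. Thus $b$ and $n_0$ do not depend on the patterns or on their law.

\begin{theorem}\label{thm:one}
In both classes and for every $\kappa>0$, all loads $\alpha>2/(1+a\kappa)$ are forbidden. For $0<\kappa\le1$,
\begin{equation}\label{eq:one}
\frac{2}{1+2a\kappa+2\kappa^2}\le\aopt\le\frac{2}{1+a\kappa}.
\end{equation}
\end{theorem}

Next we add noise, in the manner of smoothed analysis \cite{spielman}. For $0<t<1$, each pattern is replaced by
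\begin{equation}\label{eq:noise}
\tilde\xi_i=\sqrt{1-t}\,\xi_i+\sqrt{t/n}\,\eta_i,
\end{equation}
where the $\eta_i$ are independent standard Gaussian vectors. The classifier is chosen after the noise has been drawn.

\begin{theorem}\label{thm:two}
Consider the noisy patterns (\ref{eq:noise}), with $0<\kappa\le t/2$. In both classes, every load satisfying
\begin{equation}\label{eq:two}
\frac2\alpha<1+\frac{2a\kappa}{1+\chi a\kappa/t}
\end{equation}
is forbidden. For independent data,
\begin{equation}\label{eq:slopeind}
\frac{2}{\aopt}=1+2\sqrt{\frac2\pi}\,\kappa\left[1+O(\kappa/t)\right].
\end{equation}
For arbitrary data and $t\le1/36$,
\begin{equation}\label{eq:slopearb}
\frac{2}{\aopt}=1+\frac{2}{\sqrt\pi}\,\kappa\left[1+O(\kappa/t+\sqrt t)\right].
\end{equation}
The implied constants are absolute.
\end{theorem}

Our last result concerns perturbations of all patterns together. Let $O_\sigma=\{\lambda\in\R^p:\sigma_i\lambda_i\ge0\text{ for all }i\}$. For $X\ne0$, define the \emph{stability}
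\begin{equation}
s(\sigma)=\frac{1}{\|X\|}\min_{\lambda\in O_\sigma,\ |\lambda|=1}|X^T\lambda|,
\end{equation}
where $\|\cdot\|$ is the operator norm. By Gordan's alternative, $\sigma$ is strictly separable exactly when $X^T\lambda\neq0$ for all nonzero $\lambda\in O_\sigma$. Hence $s(\sigma)\|X\|$ is the norm of the smallest perturbation of $X$ that destroys separability, and $1/s(\sigma)$ is Renegar's condition number \cite{renegar}.

\begin{theorem}\label{thm:three}
Let $X$ be any nonzero $p\times n$ matrix and let $0<u<s\le1$. The fraction of dichotomies with $s(\sigma)\ge s$ is at most
\begin{equation}\label{eq:three}
\exp\left[-\frac p2\Big(1-\frac{u^2}{s^2}\Big)^{2}\Big(\frac12+u\sqrt{1-u^2}-\frac np\Big)_+^{2}\right].
\end{equation}
For $0<s<1/\sqrt2$, the optimal capacity of arbitrary data at stability $s$ is exactly
\begin{equation}\label{eq:curve}
\aopt=\frac{2}{1+2s\sqrt{1-s^2}}.
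\end{equation}
\end{theorem}

The following sections prove the upper bounds. The constructions that give the lower bounds are in Appendix~\ref{app:lower}.

Deleting patterns cannot decrease the fraction of admissible dichotomies. In proving Theorems~\ref{thm:one} and \ref{thm:two} we may therefore take $\alpha<2$ and $p=\lceil\alpha n\rceil\le 2n$. We write
\begin{equation}
\epsilon=\frac2\alpha-1,\qquad m=1-\frac\alpha2=\frac{\alpha\epsilon}{2}.
\end{equation}

\section{From dichotomies to subsets}

Every $\lambda\in O_\sigma$ bounds the margin of $\sigma$. Indeed, multiplying Eq.~(\ref{eq:margin}) by $|\lambda_i|$ and summing gives
\begin{equation}\label{eq:dual}
\kappa|\lambda|_1/\sqrt n\le w\cdot X^T\lambda,
\end{equation}
where $|\lambda|_1=\sum_i|\lambda_i|$. We construct a random $\lambda\in O_\sigma$ whose distribution is known exactly, whatever the data.

Fix $r>0$. Let $g\in\R^n$ and $z\in\R^p$ be standard Gaussian vectors and let $\sigma$ be uniform, with $X,g,z,\sigma$ independent. Put
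\begin{equation}
Q=XX^T+rI,\qquad h=\sqrt r\,z-Xg,
\end{equation}
so that $h\sim N(0,Q)$ given $X$. Define
\begin{equation}\label{eq:lambda}
\lambda=\operatorname*{arg\,min}_{y\in O_\sigma}\ \tfrac12\,y\cdot Qy-h\cdot y,
\end{equation}
and let $S$ be the support of $\lambda$.

The next lemma is a classical fact about linear complementarity \cite{stw}. It is closely related to the projection formula of Klivans and Swartz for hyperplane arrangements \cite{ks}.

\begin{lemma}\label{lem:bij}
The set $S$ is uniform among the subsets of $\{1,\ldots,p\}$ and is independent of $(X,g,z)$. Moreover $\lambda_S=Rh_S$, where $R=(Q_{SS})^{-1}$.
\end{lemma}

\begin{proof}
For each subset $S$, let $\lambda^S$ equal $(Q_{SS})^{-1}h_S$ on $S$ and zero elsewhere. The numbers $\lambda^S_i$ for $i\in S$, and $(Q\lambda^S-h)_j$ for $j\notin S$, are nonzero linear functionals of $h$. Almost surely none of them vanishes.

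Fix such a triple $(X,g,z)$. If the minimizer for $\sigma$ has support $S$, the optimality conditions give $\lambda=\lambda^S$, with $\sigma_i=\operatorname{sign}\lambda^S_i$ on $S$ and $\sigma_j=\operatorname{sign}(Q\lambda^S-h)_j$ off $S$. Thus $S$ determines $\sigma$. The map $\sigma\mapsto S$ is an injection between two sets of size $2^p$, hence a bijection.
\end{proof}

Let $X_S$ consist of the rows of $X$ in $S$, and put
\begin{equation}
v=g+X^T\lambda,\qquad \Sigma=r(rI+X_S^TX_S)^{-1}.
\end{equation}
Since $\Sigma=I-X_S^TRX_S$, we have $v=\Sigma g+\sqrt r\,X_S^TRz_S$. By Lemma~\ref{lem:bij}, conditionally on $(X,S)$,
\begin{equation}\label{eq:gauss}
\begin{gathered}
\lambda_S\sim N(0,R),\qquad v\sim N(0,\Sigma),\\
\E\, z\cdot\lambda=\sqrt r\tr R,\qquad \tr\Sigma=n-|S|+r\tr R.
\end{gathered}
\end{equation}
We summarize the data by three deterministic functions of $r$, obtained by averaging over $(X,S)$:
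\begin{equation}
\begin{gathered}
D=\frac rn\,\E\tr R,\qquad L=\frac1n\,\E\sum_{i\in S}\sqrt{R_{ii}},\\
M=\frac1n\,\E\tr\Sigma=1-\frac p{2n}+D.
\end{gathered}
\end{equation}
They satisfy $D\le M\le\min(1,m+D)$.

In what follows, $o(1)$ refers to $n\to\infty$. It is uniform over the class of data and over $r$ in compact subsets of $(0,\infty)$. An event is \emph{overwhelming} if it fails with probability at most $e^{-bn}$ for large $n$, with the same uniformity.

\begin{lemma}\label{lem:conc}
For each $\delta>0$, with overwhelming probability the quantities
\[
\frac{|\lambda|_1}{n},\quad\frac{|\lambda|^2}{n},\quad\frac{z\cdot\lambda}{n},\quad\frac{|v|^2}{n},\quad\frac{|g|^2}{n}
\]
are within $\delta$ of $\sqrt{2/\pi}\,L$, $D/r$, $D/\sqrt r$, $M$ and $1$, respectively.
\end{lemma}

\begin{proof}
Condition on $(X,S)$. Since $R\preceq I/r$ and $\Sigma\preceq I$, the linear maps from $(g,z)$ to $\lambda$ and $v$ have norms at most $r^{-1/2}$ and $1$. Thus $|\lambda|_1$ is $\sqrt{p/r}$-Lipschitz, and the other four numerators are quadratic forms of bounded operator norm. Gaussian concentration and Bernstein's inequality \cite{blm} put all five within $\delta n/2$ of their conditional means, with overwhelming probability.

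By Eq.~(\ref{eq:gauss}), these means involve only $|S|$, $\tr R$ and $\sum_i\sqrt{R_{ii}}$. Extend $R$ by zeros outside $S$. Inserting one pattern in $S$ adds to $R$ a positive semidefinite matrix of rank one and norm at most $1/r$. So $\tr R$ changes by at most $1/r$. Since $1/(1+r)\le R_{ii}\le1/r$ on $S$, the sum $\sum_i\sqrt{R_{ii}}$ changes by at most $r^{-1/2}+\sqrt{1+r}/(2r)$. The bounded differences inequality \cite{blm}, applied to the independent pairs $(\xi_i,\mathbf 1_{i\in S})$, completes the proof.
\end{proof}

The remaining ingredient is a lower bound on the size of $\lambda$ that depends on the data only through $M$.

\begin{lemma}\label{lem:size}
In both classes of data,
\begin{equation}\label{eq:size}
L\ge\frac{\alpha/2}{\sqrt{\chi(M+r)}}-o(1),\quad\ 
\frac Dr\ge\frac{\alpha/2}{\chi(M+r)}-o(1).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:dist}. Its geometric content is simplest at $r=0$. There $1/R_{ii}$ is the squared distance of a pattern from the span of the others in $S$, and $nM$ is essentially the codimension of that span. For isotropic random patterns the squared distance is close to $M$. We show that, in geometric mean, no law does asymptotically better, and no deterministic design gains more than a factor of two.

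\section{Balls with arbitrary centers}

We now prove the upper bound in Theorem~\ref{thm:one}. Its hypothesis reads $a\kappa\alpha/2>m$. Choose $\delta>0$ and then $r\in(0,\delta)$ such that
\begin{equation}
\frac{a\kappa\alpha}2>m+3\delta,\qquad
\kappa\sqrt{\frac2\pi}\,\frac{\delta}{\sqrt r}\ge2.
\end{equation}
These choices depend only on $\alpha$, $\kappa$ and the class. We claim that
\begin{equation}\label{eq:gapone}
\kappa\sqrt{2/\pi}\,L-\sqrt M\ge\delta_0
\end{equation}
for large $n$, with $\delta_0>0$ independent of the data.

If $D\le\delta$, then $M+r\le m+2\delta$. By Lemma~\ref{lem:size}, the left side of (\ref{eq:gapone}) is at least $\delta/\sqrt{m+2\delta}-o(1)$. If $D>\delta$, we use $\sqrt{R_{ii}}\ge\sqrt r\,R_{ii}$ to obtain $L\ge D/\sqrt r$. Since $M\le1$, the left side is then at least $1$. This proves the claim.

For admissible $\sigma$, let $w$ be the unit vector of maximal margin, and otherwise let $w$ be a fixed unit vector. It depends only on $(X,\sigma)$, so $w\cdot g$ is a standard normal variable. Whenever $\sigma$ is admissible, Eq.~(\ref{eq:dual}) and $X^T\lambda=v-g$ give
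\begin{equation}
\kappa\,\frac{|\lambda|_1}{n}-\frac{|v|}{\sqrt n}\le\frac{|w\cdot g|}{\sqrt n}.
\end{equation}
By Lemma~\ref{lem:conc} and (\ref{eq:gapone}), with overwhelming probability the left side exceeds $\delta_0/2$ and the right side does not. A uniform dichotomy is therefore admissible with exponentially small probability, so the load $\alpha$ is forbidden. \qed

\section{Balls and multiplets with noisy centers}

For Theorem~\ref{thm:two} we use the same vector $\lambda$, with $r$ matched to the noise. We also need Gordon's comparison inequality \cite{gordon}, in the following form \cite{toh}. Let $G$ be a matrix with independent standard normal entries, and let $g,z$ be independent standard Gaussian vectors of matching dimensions. Let $\psi(w,u)$ be continuous, with $w$ and $u$ ranging over compact sets. Then
\begin{multline}\label{eq:gordon}
\Pr\Big[\min_w\max_u\,(\psi-u\cdot Gw)\le0\Big]\\
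\le2\Pr\Big[\min_w\max_u\,(\psi-|u|\,g\cdot w+|w|\,z\cdot u)\le0\Big].
\end{multline}
No convexity is required.

\paragraph{Reduction.}
Put $\tau^2=t/(1-t)$ and let $G$ have rows $\eta_i$. Condition on $(X,\sigma)$. Let $w$ range over the unit sphere, and let $u=\tau y/\sqrt n$, where $y$ ranges over the unit vectors of $O_\sigma$. Take
\[
\psi=\frac{\kappa|y|_1}{\sqrt{n(1-t)}}-y\cdot Xw.
\]
If $\sigma$ is admissible for the noisy patterns, the event on the left of (\ref{eq:gordon}) occurs. On the right, insert $y=\lambda/|\lambda|$ from Eq.~(\ref{eq:lambda}) and minimize over $w$. Averaging over $(X,\sigma)$ gives $c_{n,p}\le2\Pr[Y\le0]$, where
\begin{equation}\label{eq:Y}
Y=\frac{\kappa\,|\lambda|_1}{n\sqrt{1-t}}+\frac{\tau\,z\cdot\lambda}{n}
-\frac{1}{\sqrt n}\Big|X^T\lambda+\frac{\tau|\lambda|}{\sqrt n}\,g\Big|.
\end{equation}
This includes the case $\lambda=0$, in which $Y=0$.

\paragraph{Choice of $r$.}
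Since $\kappa\le t/2$, we have $\chi a\kappa<t$. The hypothesis (\ref{eq:two}) therefore implies
\begin{equation}\label{eq:hyp}
\frac{\chi\epsilon}{t}<1,\qquad
\Gamma:=a\kappa-\frac{\epsilon}{2-\chi\epsilon/t}>0.
\end{equation}
The first inequality lets us fix $r_0>0$ with $m+r_0/t<\alpha t/(2\chi)$.

Suppose that $D/r\le1/\tau^2$ at $r=r_0$. Then $M+r_0\le m+r_0/t$. For large $n$, Lemma~\ref{lem:size} would give $D/r_0>1/t>1/\tau^2$, a contradiction. On the other hand, $D\le1$, so $D/r\le1/\tau^2$ at $r=\tau^2$. The function $D/r=\E\tr R/n$ is continuous and decreasing. Hence there is an $r\in[r_0,\tau^2]$ such that
\begin{equation}\label{eq:match}
r=\tau^2D.
\end{equation}
We use this value. It lies in a compact interval that does not depend on the data.

\paragraph{Conclusion.}
By Lemma~\ref{lem:conc} and Eq.~(\ref{eq:match}), the coefficient $\tau|\lambda|/\sqrt n$ in (\ref{eq:Y}) concentrates at $1$. With overwhelming probability, $Y$ is within any fixed tolerance of
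\begin{equation}
\bar Y=\frac{\kappa\sqrt{2/\pi}}{\sqrt{1-t}}\,L+\sqrt D-\sqrt M.
\end{equation}
Since $D\le M$, Eq.~(\ref{eq:match}) also gives $M+r\le M/(1-t)$. The two bounds of Lemma~\ref{lem:size} become
\begin{equation}
\frac{\sqrt{2/\pi}}{\sqrt{1-t}}\,L\ge\frac{a\alpha}{2\sqrt M}-o(1),\qquad
\frac mM\le\frac{\chi\epsilon}{t}+o(1).
\end{equation}
Furthermore, $M-D\le m$ and $\sqrt{D/M}\ge D/M\ge1-m/M$, so
\begin{equation}\label{eq:factor}
\sqrt M-\sqrt D=\frac{M-D}{\sqrt M+\sqrt D}\le\frac{m}{\sqrt M\,(2-m/M)}.
\end{equation}
Using $m=\alpha\epsilon/2$ and $M\le1$, we find
\begin{equation}
\bar Y\ge\frac{\alpha\Gamma}{2\sqrt M}-o(1)\ge\frac{\alpha\Gamma}{2}-o(1).
\end{equation}
Thus $Y>0$ with overwhelming probability, and every load satisfying (\ref{eq:two}) is forbidden. \qed

\paragraph{Multiplets.}
The same argument applies when the balls are replaced by small polytopes. Fix a $k\times k$ matrix $A$ whose rows $A_\nu$ sum to zero. Attach to each noisy center the $k$ points
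\begin{equation}
\xi_i^\nu=\tilde\xi_i+\frac1{\sqrt n}\sum_{l=1}^kA_{\nu l}\,\eta_i^l,\qquad\nu=1,\ldots,k,
\end{equation}
where the $\eta_i^l$ are further independent standard Gaussian vectors. For large $n$, these multiplets have the shape prescribed by $A$ and random orientations. As in Ref.~\cite{rcg}, call $\sigma$ admissible if some $w$ satisfies $\sigma_i\,\xi_i^\nu\cdot w>0$ for all $i$ and $\nu$. Let
\begin{equation}
\kappa_A=\E\max_\nu A_\nu\cdot z',\qquad z'\sim N(0,I_k),
\end{equation}
be the Gaussian width of the shape.

\begin{theorem}\label{thm:four}
Let $0<\kappa_A<t/12$. For both classes of centers, every load satisfying (\ref{eq:two}) with $\kappa=\kappa_A(1-12\kappa_A/t)$ is forbidden for these multiplets.
\end{theorem}

\begin{proof}
Let $G$ have the $p(k+1)$ rows $\eta_i,\eta_i^l$. In (\ref{eq:gordon}) take $\psi=-y\cdot Xw$, and let $u$ have blocks
\[
u_i=\frac{y_i}{\sqrt{n(1-t)}}\,(\sqrt t,\ A_{\nu_i}),
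\]
where $y$ is a unit vector of $O_\sigma$ and the indices $\nu_i$ are free. Write the blocks of the auxiliary Gaussian vector as $(z_i,z_i')$. Choose $r$ and $\lambda$ as before, and choose $\nu_i$ to maximize $\sigma_iA_\nu\cdot z_i'$.

Two terms of (\ref{eq:Y}) change. First, $\kappa|\lambda|_1$ becomes $\sum_i|\lambda_i|\max_\nu\sigma_iA_\nu\cdot z_i'$. Given $(\lambda,\sigma)$, this sum has mean $\kappa_A|\lambda|_1$ and is $|\lambda|\max_\nu|A_\nu|$-Lipschitz in the $z_i'$. It therefore concentrates with overwhelming probability.

Second, the coefficient of $g$ is multiplied by a factor between $1$ and $(1+\max_\nu|A_\nu|^2/t)^{1/2}$. The rows sum to zero, so $\kappa_A\ge\E(A_\nu\cdot z')_+=|A_\nu|/\sqrt{2\pi}$. The factor is thus at most $1+\pi\kappa_A^2/t$.

With $\Gamma$ as in (\ref{eq:hyp}), the previous lower bound on $\bar Y$ becomes
\[
\frac\alpha2\Big(\Gamma+\frac{12a\kappa_A^2}{t}\Big)-\frac{\pi\kappa_A^2}{t}-o(1).
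\]
This is at least $\Gamma/2-o(1)$, because $\alpha>1$ by (\ref{eq:hyp}) and $6a>\pi$.
\end{proof}

\section{Perturbations of the whole data set}

We turn to the bound (\ref{eq:three}). Let $\mathcal F$ be the family of dichotomies with $s(\sigma)\ge s$, which we may assume nonempty. A set $S$ is \emph{shattered} if the members of $\mathcal F$ realize all sign patterns on $S$. Pajor's lemma \cite{pajor} states that there are at least $|\mathcal F|$ shattered sets.

Let $P$ be the orthogonal projection of $\R^p$ onto the column space of $X$. Then $XX^T\preceq\|X\|^2P$ and $\tr P\le n$. If $S$ is shattered, every vector supported on $S$ belongs to $O_\sigma$ for some $\sigma\in\mathcal F$. Consequently
\begin{equation}
|\mathcal F|\le|\Delta|,\qquad\Delta=\{S:P_{SS}\succeq s^2I\}.
\end{equation}
The family $\Delta$ is closed under taking subsets. Let $\theta p$ be the mean size of its members.

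Set $y=u^2$ and $B=P-yI$. For $S\in\Delta$ the matrix $B_{SS}$ is positive definite. For $j\notin S$, define the Schur complement
\begin{equation}
q_j(S)=B_{jj}-B_{jS}(B_{SS})^{-1}B_{Sj}.
\end{equation}
Let $F$ be $(B_{SS})^{-1}$ extended by zeros, so that $F_{ii}=1/q_i(S\setminus i)$ for $i\in S$. The diagonal of $B-BFB$ vanishes on $S$ and equals $q_j(S)$ elsewhere. Taking its trace and using $B^2=(1-2y)B+y(1-y)I$ gives
\begin{multline}\label{eq:trace}
\tr P=yp+(1-2y)|S|\\
+\sum_{j\notin S}q_j(S)+\sum_{i\in S}\frac{y(1-y)}{q_i(S\setminus i)}.
\end{multline}

We sum this identity over $S\in\Delta$. There are $\theta p|\Delta|$ pairs $(S,j)$ with $j\notin S$ and $S\cup j\in\Delta$. Each appears once in each of the two sums, with the same $q=q_j(S)>0$. Its total contribution is
\begin{equation}
q+y(1-y)/q\ge2\sqrt{y(1-y)}.
\end{equation}

The other $(1-2\theta)p|\Delta|$ pairs appear only in the first sum. To bound them, put $\zeta=y/(s^2-y)$. We have $(B_{SS})^{-1}\preceq(1+\zeta)(P_{SS})^{-1}$ and $P_{jS}(P_{SS})^{-1}P_{Sj}\le P_{jj}\le1$. Hence $q_j(S)\ge-y-\zeta$.

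Writing $\beta=\frac12+\sqrt{y(1-y)}\le1$, we obtain from (\ref{eq:trace})
\begin{equation}
\frac np\ge\beta-(1-2\theta)(\beta+\zeta).
\end{equation}
Since $1-2\theta\ge0$ and $1/(1+\zeta)=1-u^2/s^2$, it follows that
\begin{equation}
1-2\theta\ge(1-u^2/s^2)(\beta-n/p)_+.
\end{equation}
Finally, let $\mathsf H$ be the binary entropy. Subadditivity and concavity of entropy give
\begin{equation}
\log|\Delta|\le p\,\mathsf H(\theta)\le p\log2-\tfrac p2(1-2\theta)^2.
\end{equation}
This proves (\ref{eq:three}). Choosing $u$ close to $s$ shows that every load above (\ref{eq:curve}) is forbidden. \qed

\section{Discussion}

At zero margin, every data set in general position has capacity $2$. Theorem~\ref{thm:one} shows that no data set in the unit ball retains this capacity at a positive margin. The bound applies to any feature map into that ball, provided it is chosen before the labels.

We note three limiting cases.

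(i) Equation (\ref{eq:gardner}) has the expansion $2/\alpha_{\mathrm G}=1+2\sqrt{2/\pi}\,\kappa+O(\kappa^2)$, which agrees with Eq.~(\ref{eq:slopeind}). At any fixed noise level, Gardner's slope is therefore the best available to any law of independent patterns. Comparison with Eq.~(\ref{eq:slopearb}) shows that, for $\kappa\ll t\ll1$, designing the patterns jointly gains a factor $\sqrt2$ in margin. By Appendix~\ref{app:lower}, whitening a Gaussian sample achieves this gain.

(ii) For small multiplets, the probability that a random hyperplane cuts a multiplet is $\sqrt{2/\pi}\,\kappa_A$ to first order. The capacity formula of Ref.~\cite{rcg} then reads $2/\alpha_{\mathrm c}=1+2\sqrt{2/\pi}\,\kappa_A$ to the same order. Theorem~\ref{thm:four} shows that this prediction, derived for uniformly random positions, is a first-order upper bound on the capacity for independent noisy centers with any law on the unit ball.

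(iii) Equation (\ref{eq:curve}) interpolates between Cover's capacity at $s=0$ and the value $1$ at $s=1/\sqrt2$. On this curve, $s^2$ is the lower edge of Wachter's law \cite{wachter} for half the rows of a random matrix with orthonormal columns. Haikin, Zamir and Gavish established a related extremal property of this law, for the low-order moments of random subsets of a frame \cite{hzg}.

We have not determined the optimal slope for the margin $\kappa$ without noise. The two sides of (\ref{eq:one}) differ by a factor of two at first order. Noise recovers this factor in Eq.~(\ref{eq:factor}), by forcing $D$ to be much larger than $m$. We conjecture that the slopes in Eqs.~(\ref{eq:slopeind}) and (\ref{eq:slopearb}) are also optimal at $t=0$. By Theorem~\ref{thm:two}, any design that beats them must lose its advantage under noise of variance $t\gg\kappa$. It also remains open whether Gardner's curve is optimal among independent data beyond first order.

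\appendix

\section{Distance of a pattern from the others}\label{app:dist}

Lemma~\ref{lem:size} follows from an inequality valid at every finite size. Its proof applies a Cauchy--Schwarz estimate, of the kind behind Welch's bound \cite{welch}, along a path on which the mean trace of a resolvent is constant. The latter device comes from the barrier method of Batson, Spielman and Srivastava \cite{bss}.

\begin{lemma}\label{lem:flow}
Let $x_1,\ldots,x_N$ lie in the unit ball of $\R^n$, and let $r>0$. Let $S$ contain each index independently with probability $\theta<1$. Put
\[
H_S=\Big(rI+\sum_{i\in S}x_ix_i^T\Big)^{-1},\qquad \ell_j=x_j^TH_{S\setminus j}\,x_j.
\]
Then
\begin{equation}\label{eq:flow}
\frac1N\sum_{j=1}^N\E\log(1+\ell_j)\le\log\frac{1+\E\tr H_S/n}{1-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the smooth functions
\[
U(\theta,r)=\sum_j\E\log(1+\ell_j),\qquad T(\theta,r)=\E\tr H_S.
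\]
Write $H=H_S$ and define
\begin{gather*}
Z=\sum_{j\notin S}\frac{x_jx_j^T}{1+x_j^THx_j},\\
J=\frac{\E\tr(ZH^2)}{1-\theta},\qquad K=\E\tr H^2>0.
\end{gather*}
We use the Sherman--Morrison formula and the identity
\[
\partial_\theta\E f(S)=\sum_i\E[f(S\cup i)-f(S\setminus i)].
\]
Since $S\setminus j$ is independent of the event $j\notin S$, they give
\begin{equation}
\partial_rT=-K,\qquad\partial_\theta T=\partial_rU=-J.
\end{equation}

For distinct $i,j\notin S$, inserting $i$ multiplies $1+\ell_j$ by $1-\rho_{ij}^2$, where
\[
\rho_{ij}^2=\frac{(x_i^THx_j)^2}{(1+x_i^THx_i)(1+x_j^THx_j)}.
\]
The sum of $\rho_{ij}^2$ over all $i,j\notin S$ is $\tr(ZHZH)$, and each diagonal term is at most $1$. From $\log(1-\rho^2)\le-\rho^2$ we obtain
\begin{equation}
\begin{split}
\partial_\theta U&\le-\frac{\E\tr(ZHZH)}{(1-\theta)^2}+\frac N{1-\theta}\\
&\le-\frac{J^2}{K}+\frac N{1-\theta}.
\end{split}
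\end{equation}
The second step is the Cauchy--Schwarz inequality for the random matrices $H^{1/2}ZH^{1/2}$ and $H$.

Now let $(\theta_1,r_1)$ be the point at which we want to prove (\ref{eq:flow}), and put $T_1=T(\theta_1,r_1)$. For $\theta\le\theta_1$ we have $T(\theta,r_1)\ge T_1$, while $T(\theta,r)$ decreases strictly to zero as $r\to\infty$. Thus there is a unique smooth path $r(\theta)$ on $[0,\theta_1]$ with $T(\theta,r(\theta))=T_1$. Its derivative is $r'=-J/K$. Along this path,
\begin{equation}
\frac{dU}{d\theta}=\partial_\theta U+\frac{J^2}{K}\le\frac N{1-\theta}.
\end{equation}
At $\theta=0$ we have $r(0)=n/T_1$, and therefore $U\le N\log(1+T_1/n)$. Integration gives (\ref{eq:flow}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Define $H_S$ and $\ell_j$ from the patterns $\xi_1,\ldots,\xi_p$ and the uniform set $S$. Put $d_j=r(1+\ell_j)$. This variable is independent of the event $j\in S$, and on that event $R_{jj}=1/d_j$. Also $r\,\E\tr H_S=nM$. We show that
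\begin{equation}\label{eq:geom}
\frac1p\sum_j\E\log d_j\le\log[\chi(M+r)]+o(1).
\end{equation}
For arbitrary data, this is Lemma~\ref{lem:flow} with $N=p$ and $\theta=1/2$.

For independent data, let $H_k$ be the resolvent built from $k$ samples, and let $\xi$ be a further sample. Set $f_k=\E\log(1+\xi^TH_k\xi)$ and $T_k=\E\tr H_k$. The sequence $f_k$ is nonincreasing and lies in $[0,\log(1+1/r)]$. Moreover $|T_{k+1}-T_k|\le1/r$.

Apply Lemma~\ref{lem:flow} to $N=p^2$ samples, with $\theta=(p/2-p^{2/3})/N$, and average over the samples. Jensen's inequality gives
\[
\E f_{k'}\le\log(1+\E T_{k''}/n)+o(1),
\]
where $k'\sim\mathrm{Bin}(N-1,\theta)$ and $k''\sim\mathrm{Bin}(N,\theta)$. Take these variables independent of $S$. With probability $1-o(1)$ we have $|S\setminus j|\ge k'$, so $\E f_{|S\setminus j|}\le\E f_{k'}+o(1)$. Since $\E\big|k''-|S|\big|=O(p^{2/3})$, we also have $\E T_{k''}=\E T_{|S|}+o(n)$. This proves (\ref{eq:geom}) with $\chi=1$.

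Finally,
\[
L=\frac1{2n}\sum_j\E\,d_j^{-1/2},\qquad\frac Dr=\frac1{2n}\sum_j\E\,d_j^{-1}.
\]
Both bounds in (\ref{eq:size}) follow from (\ref{eq:geom}) by Jensen's inequality.
\end{proof}

\section{Data attaining the lower bounds}\label{app:lower}

\paragraph{Independent data.}
Patterns uniform on the sphere have the capacity (\ref{eq:gardner}) \cite{gardner,st,stojnic}. By symmetry of $z$,
\begin{equation}
\begin{split}
2/\alpha_{\mathrm G}&=\E(\kappa+|z|)^2+\E(\kappa-|z|)_+^2\\
&\le1+2\sqrt{2/\pi}\,\kappa+2\kappa^2.
\end{split}
\end{equation}
This proves the lower bound in (\ref{eq:one}) for $\chi=1$. After the noise (\ref{eq:noise}) is added, the directions remain independent and uniform, and all lengths are $1+o(1)$ with high probability. The capacity is unchanged. Together with (\ref{eq:two}), this proves Eq.~(\ref{eq:slopeind}).

\paragraph{Whitened data with a margin.}
We use the following result \cite{almt}. For a closed convex cone $\mathcal K\subset\R^p$, let
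\[
\delta(\mathcal K)=\E\Big[\max_{y\in\mathcal K,\ |y|\le1}z\cdot y\Big]^2,\qquad z\sim N(0,I_p),
\]
with the square inside the expectation. If $\liminf\,[\delta(\mathcal K)+n]/p>1$, a uniformly random $n$-dimensional subspace contains a nonzero vector of $\mathcal K$ with probability tending to one.

Suppose that
\begin{equation}\label{eq:white}
1<\alpha<\frac{2}{1+2\kappa/\sqrt\pi+\kappa^2},
\end{equation}
which forces $\kappa<0.6$. Take
\[
\mathcal K=\{y:y_i\ge\kappa|y|/\sqrt p\ \text{ for all }i\}.
\]
Set $x=\kappa/\sqrt{2(1-\kappa^2)}$ and $y_i=\max(z_i,x)$. Then $\E y_i^2<\frac12+x^2=x^2/\kappa^2$. With high probability, $|y|\le\sqrt p\,x/\kappa$ and hence $y\in\mathcal K$. Also $\E z_iy_i=\Pr(z_i>x)\ge\frac12-x/\sqrt{2\pi}>0$. Therefore
\begin{equation}
\begin{split}
\liminf\frac{\delta(\mathcal K)}p
&\ge\Big(\sqrt{\frac{1-\kappa^2}{2}}-\frac{\kappa}{\sqrt{2\pi}}\Big)^2\\
&\ge\frac12-\frac\kappa{\sqrt\pi}-\frac{\kappa^2}2>1-\frac1\alpha.
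\end{split}
\end{equation}

Let $V$ be a uniformly random $p\times n$ matrix with orthonormal columns, and put $X=(1-n^{-1/4})\sqrt{p/n}\,V$. The squared row lengths of $V$ are beta variables with mean $n/p$. By their concentration, all rows of $X$ lie in the unit ball with high probability.

With high probability the column space also meets $\mathcal K$ nontrivially, so $Xw\in\mathcal K$ for some unit vector $w$. Every coordinate of $Xw$ is then at least $(1-n^{-1/4})\kappa/\sqrt n$. The law of $X$ is invariant under sign changes of rows, so the same conclusion holds for each fixed dichotomy. The strict inequality in (\ref{eq:white}) absorbs the factor $1-n^{-1/4}$. Averaging over $V$ now yields deterministic data with $c_{n,p}\to1$.

For $\alpha\le1$ and $\kappa\le1$, orthonormal patterns realize every dichotomy. These two constructions prove the lower bound in (\ref{eq:one}) for $\chi=2$.

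With noise, the data matrix is $\sqrt{1-t}\,X+\sqrt{t/n}\,G$. Its column space is still uniform. Since $\|G\|\le2\sqrt p$ with high probability, its least singular value is at least $[1-3\sqrt t-o(1)]\sqrt{p/n}$. The preceding argument therefore applies with $\kappa$ replaced by $\kappa/(1-3\sqrt t)$ in (\ref{eq:white}). For $t\le1/36$ and $\kappa\le t/2$ the resulting interval of loads is nonempty. Together with (\ref{eq:two}), this proves Eq.~(\ref{eq:slopearb}).

\paragraph{Stability of whitened data.}
Let $X=V$ and write $s=\sin\phi$, with $0<\phi<\pi/4$. Let $\Omega$ be the set of unit vectors within angle $\phi$ of $O_\sigma$. If $\ker V^T$ misses $\Omega$, then $s(\sigma)\ge s$.

Gordon's escape theorem \cite{gordon} states that a uniformly random subspace of codimension $n$ misses $\Omega$ with probability tending to one, provided $\sqrt n-\E\max_{y\in\Omega}z\cdot y\to\infty$. The angle between $z$ and $O_\sigma$ tends to $\pi/4$ in probability. The triangle inequality for angles then gives
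\begin{equation}
\E\max_{y\in\Omega}z\cdot y\le\sqrt p\,[\cos(\pi/4-\phi)+o(1)].
\end{equation}
Since $\cos^2(\pi/4-\phi)=\frac12+s\sqrt{1-s^2}$, the escape theorem applies at every load $\alpha>1$ below (\ref{eq:curve}). Averaging over $V$, whose rows lie in the unit ball, gives deterministic data for which the fraction of dichotomies with $s(\sigma)\ge s$ tends to one. This completes the proof of Theorem~\ref{thm:three}.

\end{document}
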